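\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\def\P{{\mathcal P}}
\def\M{{\mathcal M}}
\def\C{{\mathcal C}}
\def\U{{\mathcal U}}
\def\F{{\mathcal F}}
\def\sX{{\mathsf X}}
\def\sA{{\mathsf A}}
\def\sY{{\mathsf Y}}
\def\sZ{{\mathsf Z}}
\def\bmu{{\boldsymbol \mu}}
\def\bnu{{\boldsymbol \nu}}
\def\bxi{{\boldsymbol \xi}}
\def\bpi{{\boldsymbol \pi}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Discrete-time Risk-sensitive Mean-field Games\\ with Bounded Costs: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give short proofs of the two main theorems of Saldi, Ba\c{s}ar, and Raginsky on discrete-time mean-field games with exponential utility of an infinite-horizon discounted cost. The state space is Polish, the action space is compact, the one-stage cost is bounded and continuous, and the transition kernel is weakly continuous. We first prove that a mean-field equilibrium exists. We then prove that its policy is an approximate Nash equilibrium of large finite games, provided that the cost and the kernel (in total variation) are uniformly continuous in the mean-field term. Both proofs rest on one telescoping identity. They need neither the moment conditions nor the continuity of the equilibrium policy assumed in the original work.
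\end{abstract}

\section{Introduction}

This paper concerns stochastic games in which many identical agents interact through the empirical distribution of their states, and each agent minimizes the expected exponential of a discounted sum of costs. The mean-field method of \cite{HuMaCa06,LaLi07} replaces the empirical distributions by a deterministic flow of measures. One then looks for a policy that is optimal against the flow and also generates it. Such a pair is a \emph{mean-field equilibrium}.

Saldi, Ba\c{s}ar, and Raginsky \cite{SaBaRa20} carried out this program for Polish state spaces, compact action spaces, bounded continuous costs, and weakly continuous kernels satisfying a moment condition. Their Theorem~1 states that a mean-field equilibrium exists. Their Theorem~3 states that its policy is an approximate Markov-Nash equilibrium of large finite games, if this policy is continuous and the model is uniformly continuous in the mean-field term. Our purpose is to prove both theorems by a short and self-contained argument.

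In the literature, existence on general state spaces is usually obtained by the method of Jovanovic and Rosenthal \cite{JoRo88}, who apply Kakutani's theorem to a correspondence on state-action measure flows. This is the route of \cite{SaBaRa20}, of its risk-neutral predecessor \cite{SaBaRa18}, and of its partially observed sequel \cite{SaBaRaPO}. Cheng and Jaimungal \cite{ChJa23} adapt it to abstract risk-averse criteria over a finite horizon, and also give non-asymptotic approximation bounds. Bonnans, Lavigne, and Pfeiffer \cite{BoLaPf21} treat risk-averse agents with linear dynamics, where the best response is unique. Cui and Koeppl \cite{CuKo21} give simplified proofs for risk-neutral games with finitely many states, actions, and stages.

In \cite{SaBaRa20}, the multiplicative cost is handled twice. For existence, the value functions are approximated by finite-horizon ones, shown to converge along converging flows, and used in a closed-graph argument for measures carried by varying sets of minimizers. For the finite game, the horizon is truncated, the accumulated cost is added to the state, and deviations are reduced to continuous policies. The law of the deviating agent is then compared with its mean-field counterpart by an equicontinuity argument. We replace these steps by three observations.
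\begin{enumerate}
\item On a logarithmic scale, the Bellman operator is a contraction on functions of the state \emph{and the flow}. The one-step regret is therefore jointly continuous from the outset.
\item The cost of an agent equals the mean-field value plus a weighted sum of one-step regrets, even when the mean-field term is random. This identity characterizes optimal policies, and it applies as it stands to a deviating agent in the finite game.
\item The regret gives an explicit continuous approximate best response, and the consistent flows form a compact set. A fixed point theorem for single-valued maps then suffices, with no correspondence or measurable selection.
\end{enumerate}
The argument never uses the moment condition or the continuity of the equilibrium policy, and it allows the deviating agent to observe the whole history of the game.

The ingredients have precedents. Dynamic programming with the time-dependent risk factor $\lambda\beta^t$ is classical \cite{ChSo87,BaRi14}, and the contraction argument is Blackwell's \cite{Bla65}. Our identity is a multiplicative form of the usual verification argument. Its additive form is known as the performance difference lemma \cite{KaLa02}, and it underlies the primal-dual description of finite mean-field games in \cite{GuLa26}. Sums of one-step regrets are central to \cite{ChJa23}, which is the work closest to Section~\ref{sec:nash}. There the value functions of the finite game are compared with those of the limit, whereas we use only the latter. Smoothing the best response and sending the smoothing to zero appears, with Boltzmann weights, in \cite{CuKo21}; our positive-part weights are in the spirit of Nash \cite{Nas51}. Finally, our law of large numbers follows the induction of \cite[Appendix~B]{SaBaRa20}, but with measurable test functions, as Lacker \cite{Lac18} uses for diffusions.

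In Section~\ref{sec:finite}, we describe the finite game. In Section~\ref{sec:mfg}, we describe its limit and state the existence theorem, which is proved in Section~\ref{sec:proof}. In Section~\ref{sec:nash}, we prove the approximate Nash property. Section~\ref{sec:conc} concludes.

\smallskip
\noindent\textbf{Notation.} For a Polish space $\sY$, we write $C_b(\sY)$ for the bounded continuous real functions and $\P(\sY)$ for the Borel probability measures with the weak topology. Products carry the product topology. We write $\|f\|$ for the supremum norm, $m(f)\coloneqq\int f\,dm$, and $\|m-m'\|_{TV}\coloneqq\sup_{\|f\|\le1}|m(f)-m'(f)|$. The measure $m(dx)q(da|x)$ is denoted by $m\otimes q$. Besides the theorems of Banach and Prokhorov and the disintegration of measures, we use the following textbook facts.
\begin{itemize}
\item[(F1)] If $\sY,\sZ$ are Polish, $q:\sZ\to\P(\sY)$ is continuous, and $f\in C_b(\sZ\times\sY)$, then $z\mapsto\int f(z,y)\,q(dy|z)$ is continuous \cite[Proposition~7.30]{BeSh78}.
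\item[(F2)] (Schauder--Tychonoff) Let $\Xi$ be a nonempty convex subset of a Hausdorff locally convex space. A continuous map from $\Xi$ into a compact subset of $\Xi$ has a fixed point \cite[Section~7]{GrDu03}.
\item[(F3)] If $\sY$ is Polish, there are $f_k\in C_b(\sY)$ with $\|f_k\|\le1$ such that $\sum_{k\ge1}2^{-k}|m(f_k)-m'(f_k)|$ metrizes $\P(\sY)$ \cite[Theorem~II.6.6]{Par67}.
\end{itemize}

\section{The Finite Player Game}\label{sec:finite}

The data are nonempty Polish spaces $\sX$ and $\sA$ of states and actions, an initial law $\mu_0\in\P(\sX)$, a discount factor $\beta\in(0,1)$, a risk factor $\lambda>0$, and measurable maps
\[
p:\sX\times\sA\times\P(\sX)\to\P(\sX),\qquad c:\sX\times\sA\times\P(\sX)\to[0,\infty).
\]
In the game with $N$ agents, Agent~$i$ has state $x_i(t)$ and action $a_i(t)$ at time $t\ge0$. The mean-field term is
\[
e_t^{(N)}\coloneqq\frac1N\sum_{i=1}^N\delta_{x_i(t)}.
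\]
The history at time $t$ consists of all states up to time $t$ and all actions before time $t$. Let $\F_t$ be the $\sigma$-algebra it generates. A \emph{policy} is a sequence of stochastic kernels on $\sA$ given the history. It is \emph{Markov} if each kernel depends only on the agent's own current state.

The initial states are independent with law $\mu_0$. Given $\F_t$, the agents draw their actions independently from their policies. Given $\F_t$ and these actions, the states $x_i(t+1)$ are independent with laws $p(\,\cdot\,|x_i(t),a_i(t),e_t^{(N)})$. Under the profile $\bpi=(\pi^1,\dots,\pi^N)$, the cost of Agent~$i$ is
\[
J_i^{(N)}(\bpi)\coloneqq E\Bigl[e^{\lambda\sum_{t\ge0}\beta^tc(x_i(t),a_i(t),e_t^{(N)})}\Bigr].
\]

\begin{definition}
A profile $\bpi$ is an \emph{$\eps$-Nash equilibrium} if no agent can lower its cost by more than $\eps$ by switching alone to another policy. A profile of Markov policies is an \emph{$\eps$-Markov-Nash equilibrium} if this holds for switches to Markov policies.
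\end{definition}

\section{The Mean-Field Game and Its Equilibria}\label{sec:mfg}

Let $\M\subset\P(\sX)^\infty$ be the Polish space of flows $\bmu=(\mu_t)_{t\ge0}$ that start at the given $\mu_0$. A single agent facing $\bmu$ moves according to
\[
x(0)\sim\mu_0,\qquad x(t+1)\sim p(\,\cdot\,|x(t),a(t),\mu_t).
\]
Its policy $\pi=(\pi_t)$ draws $a(t)$ from a kernel given its own history. The set of these policies is $\Pi$. We call $\pi$ \emph{optimal for $\bmu$} if it minimizes over $\Pi$ the cost
\[
J_\bmu(\pi)\coloneqq E^\pi\Bigl[e^{\lambda\sum_{t\ge0}\beta^tc(x(t),a(t),\mu_t)}\Bigr].
\]

\begin{definition}
A \emph{mean-field equilibrium} is a pair $(\pi,\bmu)$ in which $\bmu\in\M$, the policy $\pi$ is Markov and optimal for $\bmu$, and
\begin{equation}\label{eq:consistent}
\mu_{t+1}=\int p(\,\cdot\,|x,a,\mu_t)\,\pi_t(da|x)\,\mu_t(dx)\qquad\text{for all }t\ge0.
\end{equation}
\end{definition}

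By induction, \eqref{eq:consistent} implies that $(x(t),a(t))$ has law $\mu_t\otimes\pi_t$.

\begin{assumption}\label{as1}\leavevmode
\begin{itemize}
\item[(a)] $c$ is continuous, and $0\le c\le K$ for a constant $K$.
\item[(b)] $p$ is continuous as a map into $\P(\sX)$.
\item[(c)] The action space $\sA$ is compact.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:mfe}
If Assumption~\ref{as1} holds, then a mean-field equilibrium exists.
\end{theorem}

\begin{remark}
Assumption~\ref{as1} is parts (a)--(c) of \cite[Assumption~1]{SaBaRa20}, without the moment conditions (d) and (e). Thus Theorem~\ref{thm:mfe} contains \cite[Theorem~1]{SaBaRa20}.
\end{remark}

\section{Proof of Theorem~\ref{thm:mfe}}\label{sec:proof}

Assumption~\ref{as1} is in force from now on. Put $L\coloneqq e^{\lambda K/(1-\beta)}$, so that
\begin{equation}\label{eq:L}
e^{\lambda\beta^tK}L^{\beta^{t+1}}=L^{\beta^t}\le L.
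\end{equation}

\subsection{Risk-Sensitive Regret}

For bounded measurable $u:\sX\to\mathbb R$ and $m\in\P(\sX)$, define
\[
[H_tu](x,a,m)\coloneqq e^{\lambda\beta^tc(x,a,m)}\int u(y)\,p(dy|x,a,m).
\]
We first solve the Bellman equation for all flows at once.

\begin{lemma}\label{lem:value}
There are functions $V_t^\bmu(x)$, $t\ge0$, continuous in $(x,\bmu)\in\sX\times\M$, such that
\[
1\le V_t^\bmu\le L^{\beta^t}\qquad\text{and}\qquad V_t^\bmu(x)=\min_{a\in\sA}\,[H_tV_{t+1}^\bmu](x,a,\mu_t).
\]
\end{lemma}

\begin{proof}
Let $\U$ be the set of sequences $U=(U_t)_{t\ge0}$ of continuous functions $U_t:\sX\times\M\to[1,L^{\beta^t}]$, with the metric
\[
d(U,U')\coloneqq\sup_{t\ge0}\beta^{-t}\|\log U_t-\log U_t'\|.
\]
This is the uniform metric on the continuous $[0,\log L]$-valued functions $\beta^{-t}\log U_t$, so it is complete. Set
\[
(TU)_t(x,\bmu)\coloneqq\min_{a\in\sA}\,[H_tU_{t+1}(\cdot,\bmu)](x,a,\mu_t).
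\]
By (F1), the compactness of $\sA$, and \eqref{eq:L}, $T$ maps $\U$ into itself. If $d(U,U')=r$, then $U_{t+1}\le e^{r\beta^{t+1}}U'_{t+1}$. Since $H_t$ is linear and positive, $(TU)_t\le e^{r\beta^{t+1}}(TU')_t$. The same holds with $U$ and $U'$ exchanged, so $d(TU,TU')\le\beta r$. Take $V$ to be the fixed point of $T$.
\end{proof}

Define the \emph{regret}
\[
g_t^\bmu(x,a,m)\coloneqq[H_tV_{t+1}^\bmu](x,a,m)-V_t^\bmu(x),\qquad g_t^\bmu(x,a)\coloneqq g_t^\bmu(x,a,\mu_t).
\]
It is continuous in $(x,a,m,\bmu)$ by (F1). Both terms of the difference lie in $[1,L^{\beta^t}]$, and $s\mapsto L^s$ is convex. Together with the Bellman equation, this gives
\begin{equation}\label{eq:g}
|g_t^\bmu(x,a,m)|\le L^{\beta^t}-1\le L\beta^t,\qquad \min_{a\in\sA}g_t^\bmu(x,a)=0.
\end{equation}
In the next identity, the mean-field term $m_t$ may be random and need not equal $\mu_t$.

\begin{lemma}\label{lem:identity}
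Let $(x(t),a(t),m_t)_{t\ge0}$ be a process in $\sX\times\sA\times\P(\sX)$ with $x(0)\sim\mu_0$. Suppose that, given the process up to time $t$, the state $x(t+1)$ has law $p(\,\cdot\,|x(t),a(t),m_t)$. For $0\le t\le\infty$, put
\[
W_t\coloneqq e^{\lambda\sum_{s<t}\beta^sc(x(s),a(s),m_s)}\in[1,L].
\]
Then, for every $\bmu\in\M$,
\begin{equation}\label{eq:identity}
E[W_\infty]=\mu_0(V_0^\bmu)+\sum_{t\ge0}E\bigl[W_t\,g_t^\bmu(x(t),a(t),m_t)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_t\coloneqq W_tV_t^\bmu(x(t))$. Conditioning on the process up to time $t$ gives
\[
E[Y_{t+1}]=E\bigl[W_t\,[H_tV_{t+1}^\bmu](x(t),a(t),m_t)\bigr].
\]
Hence the $t$-th term of the series is $E[Y_{t+1}]-E[Y_t]$. Now $E[Y_0]=\mu_0(V_0^\bmu)$, and $Y_t\to W_\infty$ boundedly because $1\le V_t^\bmu\le L^{\beta^t}$.
\end{proof}

Next we write down an approximate best response. Fix $\rho\in\P(\sA)$ with full support, for instance $\sum_{k\ge1}2^{-k}\delta_{a_k}$ with $(a_k)$ dense. For $\eps>0$, define the Markov policy
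\begin{equation}\label{eq:response}
\pi_t^{\eps,\bmu}(da|x)\coloneqq\frac{\bigl(\eps\beta^t-g_t^\bmu(x,a)\bigr)^+\rho(da)}{\int\bigl(\eps\beta^t-g_t^\bmu(x,b)\bigr)^+\rho(db)}.
\end{equation}
The denominator is positive, because the open set $\{b:g_t^\bmu(x,b)<\eps\beta^t\}$ is nonempty by \eqref{eq:g}. The measure \eqref{eq:response} is carried by this set. By dominated convergence, it is weakly continuous in $(x,\bmu)$.

\begin{lemma}\label{lem:optimal}
A policy $\pi\in\Pi$ is optimal for $\bmu$ if and only if $E^\pi[g_t^\bmu(x(t),a(t))]=0$ for all $t\ge0$.
\end{lemma}

\begin{proof}
With $m_t=\mu_t$, the left side of \eqref{eq:identity} is $J_\bmu(\pi)$, and every term of the series is nonnegative. For $\pi^{\eps,\bmu}$, the series is at most $L\eps/(1-\beta)$. Hence $\inf_\Pi J_\bmu=\mu_0(V_0^\bmu)$, and $\pi$ is optimal exactly when every term vanishes. Since $1\le W_t\le L$, this is the stated condition.
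\end{proof}

\subsection{Construction of a Mean-Field Equilibrium}

For $\nu\in\P(\sX\times\sA)$, let $\bar\nu$ be its marginal on $\sX$, and put
\[
\Phi(\nu)\coloneqq\int p(\,\cdot\,|x,a,\bar\nu)\,\nu(dx,da)\in\P(\sX).
\]
The map $\Phi$ is continuous by (F1). Define the set of state-action flows and its subset of consistent flows by
\begin{align*}
\Xi&\coloneqq\{\bnu\in\P(\sX\times\sA)^\infty:\bar\nu_0=\mu_0\},\\
\C&\coloneqq\{\bnu\in\Xi:\bar\nu_{t+1}=\Phi(\nu_t)\text{ for all }t\ge0\}.
\end{align*}
For $\bnu\in\Xi$, write $\bar\bnu\coloneqq(\bar\nu_t)_{t\ge0}\in\M$. The set $\Xi$ is nonempty, convex, and metrizable. It lies in the Hausdorff locally convex space of sequences of finite signed measures on $\sX\times\sA$, each factor having the topology induced by $C_b(\sX\times\sA)$.

\begin{lemma}\label{lem:compact}
The set $\C$ is compact.
\end{lemma}

\begin{proof}
If $D\subset\P(\sX)$ is compact, then it is tight. As $\sA$ is compact, $\widehat D\coloneqq\{\nu:\bar\nu\in D\}$ is tight and closed, hence compact. The sets $D_0\coloneqq\{\mu_0\}$ and $D_{t+1}\coloneqq\Phi(\widehat D_t)$ are therefore compact, by induction. Finally, $\C$ is a closed subset of $\prod_{t\ge0}\widehat D_t$.
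\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mfe}]
Fix $\eps>0$. For $\bnu\in\Xi$, let $\Gamma_\eps(\bnu)\coloneqq\bxi\in\C$ be the flow generated by the approximate best response to $\bar\bnu$:
\[
\xi_0\coloneqq\mu_0\otimes\pi_0^{\eps,\bar\bnu},\qquad \xi_{t+1}\coloneqq\Phi(\xi_t)\otimes\pi_{t+1}^{\eps,\bar\bnu}.
\]
Applying (F1) first to the integral over $a$ and then to the integral over $x$ shows that $(m,\bmu)\mapsto m\otimes\pi_t^{\eps,\bmu}$ is continuous. By induction, each $\xi_t$ is continuous in $\bnu$. By Lemma~\ref{lem:compact} and (F2), $\Gamma_\eps$ has a fixed point $\bnu^\eps\in\C$.

The mean regrets
\[
R_t(\bnu)\coloneqq\int g_t^{\bar\bnu}(x,a)\,\nu_t(dx,da)
\]
are nonnegative, and they are continuous on $\Xi$ by (F1). Since $\bnu^\eps$ is a fixed point, \eqref{eq:response} gives $R_t(\bnu^\eps)\le\eps$ for all $t$. Let $\bnu\in\C$ be a limit point of $(\bnu^{1/n})_{n\ge1}$. Then $R_t(\bnu)=0$ for all $t$.

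Put $\bmu\coloneqq\bar\bnu$ and disintegrate $\nu_t=\mu_t\otimes\pi_t$. The relation $\bnu\in\C$ is \eqref{eq:consistent}. Consequently $E^\pi[g_t^\bmu(x(t),a(t))]=R_t(\bnu)=0$ for all $t$, and $\pi$ is optimal for $\bmu$ by Lemma~\ref{lem:optimal}.
\end{proof}

\section{Existence of Approximate Nash Equilibria}\label{sec:nash}

We return to the finite game. Let $d_{BL}$ be the bounded Lipschitz metric, which metrizes $\P(\sX)$. Set
\begin{align*}
\omega_p(r)&\coloneqq\sup\|p(\,\cdot\,|x,a,m)-p(\,\cdot\,|x,a,m')\|_{TV},\\
\omega_c(r)&\coloneqq\sup|c(x,a,m)-c(x,a,m')|,
\end{align*}
where the suprema run over all $x$, $a$, and all $m,m'$ with $d_{BL}(m,m')\le r$. Both functions are bounded and nondecreasing.

\begin{assumption}\label{as2}
Both $\omega_p(r)$ and $\omega_c(r)$ tend to zero with $r$.
\end{assumption}

\begin{theorem}\label{thm:nash}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $(\pi,\bmu)$ be any mean-field equilibrium. For every $\eps>0$ and all sufficiently large $N$, the profile $(\pi,\dots,\pi)$ is an $\eps$-Nash equilibrium of the $N$-agent game. In particular, it is an $\eps$-Markov-Nash equilibrium.
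\end{theorem}

\begin{remark}
Assumption~\ref{as2} is part (a) of \cite[Assumption~2]{SaBaRa20}. Part (b), the weak continuity of each $\pi_t$, is not required. Thus Theorem~\ref{thm:nash} contains \cite[Theorem~3]{SaBaRa20}.
\end{remark}

\subsection*{Proof of Theorem~\ref{thm:nash}}

By symmetry, we need only consider deviations of Agent~1. For each $N$, let Agent~1 use an arbitrary policy $\sigma^{(N)}$ while the others use $\pi$. Put $r_t^{(N)}\coloneqq d_{BL}(e_t^{(N)},\mu_t)$. All limits below are taken as $N\to\infty$.

\begin{lemma}\label{lem:lln}
For every $t\ge0$,
\begin{align}
E\bigl|e_t^{(N)}(f)-\mu_t(f)\bigr|&\to0\quad\text{for all bounded measurable }f,\label{eq:lln}\\
E\bigl[\omega_p(r_t^{(N)})+\omega_c(r_t^{(N)})\bigr]&\to0.\label{eq:moduli}
\end{align}
\end{lemma}

\begin{proof}
By (F3), \eqref{eq:lln} implies that $e_t^{(N)}$ lies in any given weak neighborhood of $\mu_t$ with probability tending to one. Then $r_t^{(N)}\to0$ in probability, and \eqref{eq:moduli} follows for the same $t$.

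We prove \eqref{eq:lln} by induction. For $t=0$, it is the ordinary law of large numbers. Suppose that it holds at time $t$. Let $\|f\|\le1$, and put
\[
h(x)\coloneqq\iint f(y)\,p(dy|x,a,\mu_t)\,\pi_t(da|x),
\]
so that $\mu_t(h)=\mu_{t+1}(f)$ by \eqref{eq:consistent}. Given $\F_t$, the variables $f(x_i(t+1))$ are independent, so their average has conditional variance at most $1/N$. The conditional mean of $f(x_i(t+1))$ differs from $h(x_i(t))$ by at most $\omega_p(r_t^{(N)})$ if $i\ge2$, and by at most $2$ if $i=1$. Therefore
\[
E\bigl|e_{t+1}^{(N)}(f)-\mu_{t+1}(f)\bigr|\le\frac1{\sqrt N}+\frac2N+E\bigl[\omega_p(r_t^{(N)})\bigr]+E\bigl|e_t^{(N)}(h)-\mu_t(h)\bigr|,
\]
and the right side tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Changing $e_t^{(N)}$ to $\mu_t$ first in the exponential factor of $H_t$ and then in the integral, and using \eqref{eq:L}, we obtain
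\[
\bigl|g_t^\bmu(x,a,e_t^{(N)})-g_t^\bmu(x,a)\bigr|\le L\bigl(\lambda\,\omega_c(r_t^{(N)})+\omega_p(r_t^{(N)})\bigr)
\]
for all $x$ and $a$. By \eqref{eq:g}, the left side is also at most $2L\beta^t$. Apply Lemma~\ref{lem:identity} to the process $(x_1(t),a_1(t),e_t^{(N)})$. By \eqref{eq:moduli} and dominated convergence in $t$,
\begin{equation}\label{eq:finite}
J_1^{(N)}(\sigma^{(N)},\pi,\dots,\pi)=\mu_0(V_0^\bmu)+\sum_{t\ge0}E\bigl[W_t\,g_t^\bmu(x_1(t),a_1(t))\bigr]+o(1).
\end{equation}
We use this formula twice.

First, choose $\sigma^{(N)}$ with cost within $1/N$ of the infimum over all policies of Agent~1. The series in \eqref{eq:finite} is nonnegative, so
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}\,\inf_\sigma J_1^{(N)}(\sigma,\pi,\dots,\pi)\ge\mu_0(V_0^\bmu).
\end{equation}

Second, choose $\sigma^{(N)}=\pi$, and put $h_t(x)\coloneqq\int g_t^\bmu(x,a)\,\pi_t(da|x)$. The agents are now exchangeable, so Lemma~\ref{lem:lln} gives
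\[
E\bigl[g_t^\bmu(x_1(t),a_1(t))\bigr]=E\bigl[h_t(x_1(t))\bigr]=E\bigl[e_t^{(N)}(h_t)\bigr]\to\mu_t(h_t).
\]
The limit is zero by \eqref{eq:consistent} and Lemma~\ref{lem:optimal}. Since $W_t\le L$, the $t$-th term of the series in \eqref{eq:finite} tends to zero and is at most $L^2\beta^t$. Hence $J_1^{(N)}(\pi,\dots,\pi)\to\mu_0(V_0^\bmu)$. Together with \eqref{eq:lower}, this proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have proved the existence of a risk-sensitive mean-field equilibrium under Assumption~\ref{as1}, and its approximate Nash property under Assumptions~\ref{as1} and~\ref{as2}. In both proofs, the multiplicative cost is absorbed by the weights $W_t\in[1,L]$ in \eqref{eq:identity}, which do not change the sign of the regrets. The bound on these weights depends on $c$ being bounded. It would be interesting to know how far the argument extends to unbounded costs, and whether it also shortens the analysis of the partially observed games of \cite{SaBaRaPO}.

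\end{document}
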